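\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,semicolon]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\sign}{sign}

\title{Comparison Based Clustering\\ for Arbitrary Similarity Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearly linear number of passive ordinal comparisons is known to suffice for clustering $n$ objects, provided that similarities inside clusters tend to exceed those across clusters. We remove this assumption and find the sharp threshold for exact recovery in every identifiable block model with continuous similarity distributions. The threshold is either $c\,n\ln n$ or $c\,n^{3/2}\sqrt{\ln n}$ comparisons, with an explicit constant $c$, and no other order occurs. Triplets and quadruplets both obey this dichotomy, but they differ computationally. With triplets, $O(n^{3/2}\sqrt{\ln n})$ comparisons always suffice in polynomial time. With quadruplets, for every integer $r\ge3$ there is a two-cluster model in which polynomial time algorithms need $\Theta(n^{2-1/r})$ comparisons, where the lower bound assumes the standard hardness of noisy 4-XOR.
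\end{abstract}

\section{Introduction}

Most clustering methods start from a matrix of similarities. When the objects are judged by people, this matrix is rarely available, and the data consist of answers to questions of two kinds:
\\ \textbf{Triplet comparison:} Is object $i$ closer to object $j$ or to object $l$?
\\ \textbf{Quadruplet comparison:} Which of the pairs $\{i,j\}$ and $\{h,l\}$ is the more similar one?
\\ An active learner chooses its questions, while a passive learner receives answers to randomly drawn ones. We ask how many passive answers are needed to recover a planted clustering without error.

Early results suggested that the passive setting is very costly. \citet{emam} recover a hierarchy from $O(n\ln n)$ active triplets, but show that $\Omega(n^3)$ passive ones can be necessary. \citet{ghosh} recover a planted hierarchy from $O(n^{3.5}\ln n)$ passive quadruplets. \citet{perrot} changed this picture. In their model, latent similarities follow a distribution $F_{in}$ inside clusters and $F_{out}$ across clusters, and $O(n(\ln n)^2)$ passive comparisons of either kind recover a fixed number of clusters of linear size. Their additive similarities were later used for hierarchical clustering \citep{mandal}.

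\textbf{Motivation of this work.}
The guarantee of \citet{perrot} requires that a draw from $F_{in}$ exceeds a draw from $F_{out}$ with probability $(1+\delta)/2$ for some $\delta>0$, and it degrades as $1/\delta^2$. Nothing of this kind is needed when the similarities are observed, since other differences between the distributions can then be used \citep{xu}. \citet{perrot} propose comparisons as a tool for this non-parametric problem. They also observe in experiments that the distributions matter beyond the value of $\delta$. This leaves three questions. What is the price of seeing only passive comparisons, for arbitrary distributions? When are passive comparisons as good as active ones? Are triplets and quadruplets interchangeable, as the existing bound suggests?

\textbf{A dichotomy for passive comparisons.}
We allow a different continuous distribution for every two clusters. We assume only that no two clusters behave identically, which is necessary even with observed similarities. Theorem~\ref{thm:threshold} gives the exact recovery threshold, including its constant. If single comparisons can tell all clusters apart, the threshold has order $n\ln n$. Otherwise, it has order $n^{3/2}\sqrt{\ln n}$, however many moments the distributions share. The reason is that a latent similarity keeps its value when it appears in a second comparison, and the correlation of the two answers detects any difference between distributions.

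\textbf{A computational separation between triplets and quadruplets.}
With triplets, this correlation can always be turned into a pairwise similarity, and a semi-definite program (SDP) exploits it. With quadruplets, it may only carry information about four labels at a time. The cost of efficient clustering is then governed by the order $r$ of the first rank moment on which the distributions differ. We give an algorithm that uses $O(n^{2-1/r})$ quadruplets for $r\ge 3$ (Theorem~\ref{thm:algo}), and a matching lower bound by reduction from noisy 4-XOR (Theorem~\ref{thm:hard}). Table~\ref{tab:summary} shows the outcome in the simplest case.

\begin{table}[t]
\centering
\caption{Order of the number of passive comparisons needed for two equally likely clusters with $F_{in}\ne F_{out}$. The lower bound in the last entry holds under the assumptions of Theorem~\ref{thm:hard}. All other entries are unconditional and come with sharp constants.}
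\label{tab:summary}
\smallskip
\begin{tabular}{lccc}
\toprule
 & Unlimited time, & Polynomial time, & Polynomial time,\\
 & either kind & triplets & quadruplets\\
\midrule
$r=1$ \ ($\delta\ne0$) & $n\ln n$ & $n\ln n$ & $n\ln n$\\
$r=2$ & $n^{3/2}\sqrt{\ln n}$ & $n^{3/2}\sqrt{\ln n}$ & $n^{3/2}\sqrt{\ln n}$\\
$r\ge3$ & $n^{3/2}\sqrt{\ln n}$ & $n^{3/2}\sqrt{\ln n}$ & $n^{2-1/r}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Relation to earlier techniques.}
Our constants are Chernoff--Hellinger divergences, and our estimators refine a rough clustering by local likelihoods. Both ideas come from the study of block models with independent edges or hyperedges \citep{abbe,yun,zhang}. The SDP analysis uses Grothendieck's inequality as in \citet{srebro} and \citet{guedon}. That rank probabilities of a few observations encode the Cram\'er--von Mises distance goes back to \citet{lehmann}. Rank based methods for weighted networks, such as that of \citet{liao}, use the complete ranking of the weights. To our knowledge, no earlier guarantee for sparse comparisons applies when $\delta=0$.

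\section{Background and theoretical framework}

There are $n$ items, indexed by $[n]$. A \emph{pair} is a set $e=\{i,j\}$ of two items, and it has a hidden similarity $w_e$. There are $N=\binom n2$ pairs. A quadruplet comparison is a set $\{e,f\}$ of two distinct pairs. A triplet comparison is one in which $e$ and $f$ share an item.

\textbf{Sampling and noise in comparisons.}
We follow \citet{perrot}. Each comparison of the given kind is observed independently with a known probability $p$, and $m$ denotes the expected number of observations. The answer $y_{ef}=-y_{fe}$ equals $\sign(w_e-w_f)$ with probability $(1+\epsilon)/2$ and is flipped otherwise, where $\epsilon\in(0,1]$ and the flips are independent. The observed comparisons are the edges of the \emph{comparison graph} $H$, whose vertices are the pairs. Its expected degree is $d=2m/N$. A learner can discard comparisons at random, so recovery only becomes easier as $m$ grows.

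\textbf{Non-parametric block model.}
The labels $z_1,\dots,z_n\in[k]$, with $k\ge2$, are drawn independently from a distribution $\pi$ with positive entries. Given the labels, the similarities are independent, and $w_{ij}$ has a continuous distribution function $F_{z_iz_j}$, where $F_{ab}=F_{ba}$. We assume that
\begin{equation}\label{eq:id}
\text{for all } a\ne b \text{ there is a label } c \text{ with } F_{ac}\ne F_{bc}.
\end{equation}
If \eqref{eq:id} fails, even the full similarity matrix cannot separate clusters $a$ and $b$. We write $\bar F_a=\sum_c\pi_cF_{ac}$ and $\bar F=\sum_a\pi_a\bar F_a$. The \emph{planted partition model} is the case $F_{aa}=F_{in}$ and $F_{ab}=F_{out}$ for $a\ne b$. There, \eqref{eq:id} means $F_{in}\ne F_{out}$, and $\delta=2\int F_{out}\,dF_{in}-1$.

Unless stated otherwise, $k,\pi,\epsilon$ and the distributions are fixed as $n\to\infty$, and constants may depend on them. ``With high probability'' (whp) means with probability tending to one. Errors are counted up to a permutation of the labels, and \emph{exact recovery} means making no error whp.

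\textbf{Stars.}
Given $z$ and $H$, the answers in different connected components of $H$ are independent. We use the simplest components. A \emph{star of order $s$} is a set of comparisons $\{e_0,e_1\},\dots,\{e_0,e_s\}$ that covers as many items as possible, namely $v=2s+2$ for quadruplets and $v=s+2$ for triplets. We list its items as a tuple $g=(g_1,\dots,g_v)$, with $e_0=\{g_1,g_2\}$, according to one of the following \emph{shapes}:
\begin{align*}
\sQ_s&:\ e_j=\{g_{2j+1},g_{2j+2}\}\text{ for } 1\le j\le s,
&\sT_2&:\ e_1=\{g_1,g_3\},\ e_2=\{g_1,g_4\},\\
\sT_1&:\ e_1=\{g_1,g_3\},
&\sT_2'&:\ e_1=\{g_1,g_3\},\ e_2=\{g_2,g_4\}.
\end{align*}
These shapes cover all quadruplet stars, and all triplet stars of order at most two. Let $y_j=y_{e_0e_j}$. If a star of shape $\tau$ has labels $\mathbf c\in[k]^v$, and $F_{e}$ is the resulting distribution of $w_e$, its answers have the law
\begin{equation}\label{eq:law}
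P_\tau(y\mid\mathbf c)=\int\prod_{j=1}^s\frac{1+\epsilon y_j(2F_{e_j}-1)}2\,dF_{e_0}.
\end{equation}
For $s=1$, the expected number of stars contained in $H$ is $(1+o(1))m$. For $s\ge2$ it is $(1+o(1))Nd^s/s!$. In particular, it is $(4+o(1))m^2/n^2$ for $s=2$, and the shapes $\sT_2,\sT_2'$ are equally frequent.

Let $\mathbf c\sim\pi^{\otimes v}$, and let $\mathbf c^{j\to a}$ be $\mathbf c$ with coordinate $j$ set to $a$. For $0<t<1$, define
\begin{equation}\label{eq:J}
J_\tau(a,b;t)=\sum_{j=1}^v\Eb\Big[1-\sum_yP_\tau(y\mid\mathbf c^{j\to a})^{1-t}P_\tau(y\mid\mathbf c^{j\to b})^{t}\Big].
\end{equation}
This quantity is non-negative. It vanishes if and only if changing one label from $a$ to $b$ never changes $P_\tau$.

\section{A theoretical analysis of star based clustering}\label{sec:stars}

We first describe a generic two-step procedure. Independently for each possible star of shape $\tau$, choose one of its listings uniformly, and \emph{keep} the star with some probability $q_\tau$ (by default $q_\tau=1$). Let $M_\tau$ be the expected number of kept stars contained in $H$. The procedure only looks at the set $\cS_\tau$ of listings $g$ of kept stars that form a whole component of $H$, and at their answers $y_g$.

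\textbf{Initial clustering.}
Choose two positions $\alpha\ne\beta$ and a function $\psi$ of the answers with $|\psi|\le1$. They define a similarity matrix and its $k\times k$ population version,
\[
S^\psi_{ij}=\frac{n^2}{M_\tau}\sum_{g\in\cS_\tau:\ g_\alpha=i,\ g_\beta=j}\psi(y_g),
\qquad
K^\psi_{ab}=\Eb\big[\psi(y)\mid c_\alpha=a,\ c_\beta=b\big],
\]
where $\mathbf c\sim\pi^{\otimes v}$ and $y\sim P_\tau(\cdot\mid\mathbf c)$. For each $\psi$ in a finite family $\Psi$, we solve
\begin{equation}\label{eq:sdp}\tag{SDP}
\min_{X,A,B\in\mathbb R^{n\times n}}\ \|X\|_F^2-2\langle S^\psi,X\rangle
\quad\text{s.t.}\quad
\begin{pmatrix}A&X\\X^T&B\end{pmatrix}\succeq0,\quad A_{ii}\le k,\quad B_{ii}\le k
\end{equation}
to additive accuracy one. We place the solutions $X$ side by side, and cluster the rows with a constant factor approximation of $k$-means \citep{kanungo}.

\begin{proposition}[\textbf{Initial clustering from $O(n)$ stars}]\label{prop:init}
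Fix a shape $\tau$ and $\eta>0$. There is a constant $C$ such that the following hold when $d\to0$ and $M_\tau\ge Cn$.
\begin{itemize}
\item[(a)] If $J_\tau(a,b;\frac12)>0$ for all $a\ne b$, an exhaustive search makes at most $\eta n$ errors whp.
\item[(b)] If the concatenated matrix $(K^\psi)_{\psi\in\Psi}$ has $k$ distinct rows, the above polynomial time method makes at most $\eta n$ errors whp.
\end{itemize}
\end{proposition}

\textbf{Refinement.}
Let $\mathcal R$ be a set of shapes of order at most two, and let $x^0$ be an initial labelling. Let $\widehat P_\tau(y\mid\mathbf c)$ be the frequency of the answer $y$ among the $g\in\cS_\tau$ whose labels $x^0_g$ equal $\mathbf c$. Starting from $x=x^0$, update all items simultaneously, $\lceil\log_2n\rceil+1$ times, by
\[
x_i\leftarrow\arg\max_a\ \widehat\ell_i(a;x),
\qquad
\widehat\ell_i(a;x)=\sum_{\tau\in\mathcal R}\ \sum_{g\in\cS_\tau:\ g\ni i}\ln\widehat P_\tau\big(y_g\mid x_g^{i\to a}\big).
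\]
Here $x^{i\to a}$ is $x$ with the label of item $i$ set to $a$.

\begin{proposition}[\textbf{From few errors to none}]\label{prop:refine}
Let $\epsilon<1$, $d\le n^{-1/2}\ln n$, and $M_\tau=(\mu_\tau+o(1))\,n\ln n$ with $\mu_\tau>0$ for $\tau\in\mathcal R$. Suppose that
\begin{equation}\label{eq:cond}
\sup_{0<t<1}\ \sum_{\tau\in\mathcal R}\mu_\tau J_\tau(a,b;t)>1\qquad\text{for all }a\ne b.
\end{equation}
Then there is $\eta>0$ such that, whp, the refinement returns the true partition from every $x^0$ with at most $\eta n$ errors.
\end{proposition}

The proofs are in Appendices~\ref{app:init} and~\ref{app:refine}. Since Proposition~\ref{prop:refine} covers all initial labellings at once, the two steps may share their data. They use $k$, the choice of shapes and the sampling rates, but they are not given the distributions.

\section{Thresholds for passive comparisons}

\textbf{Information in two comparisons.}
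Consider a star of shape $\sT_2$ or $\sQ_2$ whose pairs $e_0,e_1,e_2$ have labels $(c,a)$, $(c,u)$, $(c,u')$. By \eqref{eq:law}, the mean of $y_1y_2$ is $\Gamma_{uu'}=\epsilon^2\int(2F_{cu}-1)(2F_{cu'}-1)\,dF_{ca}$. Therefore
\begin{equation}\label{eq:cvm}
\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab}=4\epsilon^2\int(F_{ca}-F_{cb})^2\,dF_{ca}\ \ge\ \tfrac43\epsilon^2\|F_{ca}-F_{cb}\|_\infty^3,
\end{equation}
where the inequality is Lemma~\ref{lem:cvm} in Appendix~\ref{app:tools}. The left side would vanish if changing one label from $a$ to $b$ never changed $P_\tau$. Hence \eqref{eq:id} implies
\begin{equation}\label{eq:pos}
J_{\sT_2}(a,b;t)>0\quad\text{and}\quad J_{\sQ_2}(a,b;t)>0\qquad\text{for all }a\ne b.
\end{equation}

For quadruplets, put $I_s(a,b)=\sup_tJ_{\sQ_s}(a,b;t)$. For triplets, put $I_1(a,b)=\sup_tJ_{\sT_1}(a,b;t)$ and $I_2(a,b)=\sup_t\frac12(J_{\sT_2}+J_{\sT_2'})(a,b;t)$. Let $I_1=\min_{a\ne b}I_1(a,b)$. When $I_1=0$, let
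\[
I_2=\min\{I_2(a,b):\ a\ne b,\ I_1(a,b)=0\},
\]
which is positive by \eqref{eq:pos}.

\begin{theorem}[\textbf{Sharp threshold for every block model}]\label{thm:threshold}
In the triplet or the quadruplet setting, assume \eqref{eq:id} and define
\[
m^*=\frac{n\ln n}{I_1}\quad\text{if } I_1>0,
\qquad\qquad
m^*=\frac{n^{3/2}\sqrt{\ln n}}{2\sqrt{I_2}}\quad\text{if } I_1=0 .
\]
Fix $\theta\in(0,1)$. If $m\ge(1+\theta)m^*$, exact recovery is possible. If $m\le(1-\theta)m^*$, every estimator, even one that knows the model, finds the true partition with probability tending to zero.
\end{theorem}

\textbf{Similarity from triplets.}
Take the shape $\sT_2$, the positions $(3,4)$ and $\psi=y_1y_2$. The similarity of $i$ and $j$ then adds up the products $y_{hl,hi}\,y_{hl,hj}$. It records whether $i$ and $j$ fare alike against the same item $l$, seen from the same reference $h$. These products also appear in the quadruplet kernel of \citet{ghosh}. We show that this similarity separates the clusters in every model.

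\textbf{Similarity from quadruplets.}
The two outer pairs of a quadruplet star have no common reference, and the analogous similarity can be uninformative. We use the central pair instead. Define the \emph{ordinal exponent} $r$ as the least integer such that the vectors
\[
\Big(\int\bar F^{\,j}\,dF_{ac}\Big)_{c\in[k],\ 1\le j\le r},\qquad a\in[k],
\]
are distinct. It is finite under \eqref{eq:id}, and its role resembles that of the generative exponent in single-index models \citep{damian}. In the planted partition model, $r$ is the least $j$ with $\int\bar F^{\,j}d(F_{in}-F_{out})\ne0$. This integral equals $\delta/2$ for $j=1$. A single answer has mean $0$ or $\pm\epsilon\delta$, so the conditions $r=1$, $\delta\ne0$ and $I_1>0$ are equivalent in that model.

\begin{theorem}[\textbf{Recovery in polynomial time}]\label{thm:algo}
Assume \eqref{eq:id} and fix $\theta>0$. There is a constant $C$ such that exact recovery is possible in polynomial time under either of the following conditions:
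\begin{itemize}
\item \textbf{(triplet setting)} $m\ge\max\{(1+\theta)m^*,\ Cn^{3/2}\}$;
\item \textbf{(quadruplet setting)} $m\ge\max\{(1+\theta)m^*,\ Cn^{2-1/r}\}$.
\end{itemize}
For triplets in the planted partition model, $m\ge(1+\theta)m^*$ alone suffices. For quadruplets, $Cn^{2-1/r}$ may be replaced by $Cn^{3/2}$ if $\bar F_1,\dots,\bar F_k$ are distinct.
\end{theorem}

For $r\ge3$, the quadruplet bound exceeds $m^*$ by a power of $n$. We show that this loss is unavoidable under a standard assumption of average-case complexity. A \emph{4-XOR sample} with secret $x\in\{\pm1\}^n$ consists of four independent uniform indices $i_1,\dots,i_4\in[n]$ and the sign $x_{i_1}x_{i_2}x_{i_3}x_{i_4}$, flipped with probability $1/4$.

\begin{hypothesis}[\textbf{Noisy 4-XOR}]
For every $\alpha>0$, randomised circuits of polynomial size have advantage $o(1)$ in distinguishing $n^{2-\alpha}$ samples with a common uniform secret from samples with independent uniform signs.
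\end{hypothesis}

This assumption is also known as sparse learning parity with noise \citep{alek}. It is supported by statistical query and sum-of-squares lower bounds \citep{fpv,kmow}. See \citet{bresler} for a recent account.

\begin{theorem}[\textbf{Hardness of clustering from quadruplets}]\label{thm:hard}
Assume the noisy 4-XOR hypothesis. Consider a planted partition model with two equally likely clusters, ordinal exponent $r\ge3$, and
\begin{equation}\label{eq:small}
\epsilon\,\|F_{in}-F_{out}\|_\infty\le(8^r\,r\cdot r!)^{-1}.
\end{equation}
Given $m\le n^{2-1/r}/30$ quadruplets, every polynomial time algorithm makes $(\frac12-o(1))n$ errors whp. Such models exist for every $r\ge3$ and every $\epsilon\in(0,1]$.
\end{theorem}

The three theorems are proved in Appendices~\ref{app:threshold}--\ref{app:hard}. We discuss their consequences.

\begin{remark}[\textbf{Comparison with existing results}]
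For fixed $k$ and $\delta>0$, Theorems~\ref{thm:threshold} and~\ref{thm:algo} replace the $O(n(\ln n)^2)$ bound of \citet{perrot} by the exact threshold. Their main content, however, is the regime $I_1=0$, about which that bound says nothing. On the other hand, the result of \citet{perrot} allows $k$ to grow with $n$, and ours do not.
\end{remark}

\begin{remark}[\textbf{Small $\delta$}]\label{rem:uniform}
The second regime also matters when $\delta$ is small but not zero. Fix $k,\pi,\epsilon$ and $\omega>0$, and let the distributions vary with $n$ subject to $\max_c\|F_{ac}-F_{bc}\|_\infty\ge\omega$ for all $a\ne b$. Appendix~\ref{app:algo} shows that $O(n^{3/2}\sqrt{\ln n})$ triplets suffice in polynomial time, uniformly over this class. This improves on $n(\ln n)^2/\delta^2$ whenever $\delta\le n^{-1/4}$.
\end{remark}

\begin{remark}[\textbf{Passive versus active comparisons}]
Our polynomial time algorithms read only $O(n\ln n)$ answers, and they select these without looking at any answer. An active learner can draw $H$ itself and ask only those questions. Thus $O(n\ln n)$ active comparisons suffice in every model, and passive comparisons match this order if and only if $I_1>0$.
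\end{remark}

\begin{remark}[\textbf{Triplets versus quadruplets}]
Under the hypothesis, no exponent below $2$ suffices for efficient clustering from quadruplets in all models, even with noiseless answers. For triplets, the exponent $3/2$ always suffices. The gap depends on balance. If the planted partition has two clusters with $\pi_1\ne\pi_2$, then $\bar F_1\ne\bar F_2$, and Theorem~\ref{thm:algo} attains $m^*$ with quadruplets too.
\end{remark}

Our reduction needs $k=2$ and \eqref{eq:small}. Without these restrictions, we prove a weaker kind of statement: low-degree polynomials \citep{kwb} cannot even detect the clusters. Let $\Eb_0$ refer to the model in which all similarities are independent draws from $\bar F$.

\begin{proposition}[\textbf{Failure of low-degree tests}]\label{prop:lowdeg}
Consider quadruplets in any planted partition model with uniform $\pi$ and $r\ge3$. There is $c>0$ such that the following holds for $m\le cn^{2-1/r}$. The event $\mathcal G$ that all components of $H$ have at most $2r+1$ vertices holds whp, and
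\[
|\Eb[f\,\mathbb I_{\mathcal G}]|\le\sqrt{2\,\Eb_0[f^2]}
\]
for every statistic $f$ that, for each $H$, is a polynomial of degree at most $cn^{1/r}$ in the answers.
\end{proposition}

\section{Examples}\label{sec:examples}

We illustrate the results on two equally likely clusters, with labels $z_i=\pm1$.

\textbf{Gaussian similarities.}
If $F_{in}$ and $F_{out}$ are Gaussian with different means, then $\delta\ne0$ and $m^*$ has order $n\ln n$. If both are centred and their variances differ, every single answer is a fair coin. The function $(2\bar F(w)-1)^2$ increases with $|w|$, so its mean differs under the two distributions and $r=2$. The threshold has order $n^{3/2}\sqrt{\ln n}$, and it is attained efficiently with either kind of comparison.

\textbf{Every exponent occurs.}
Let $L_r$ be the Legendre polynomial of degree $r$ on $[0,1]$, so that $|L_r|\le1$. Let $F_{in},F_{out}$ have densities $1\pm\lambda L_r$ with $0<\lambda\le1$. Then $\bar F$ is uniform. Since $L_r$ is orthogonal to all polynomials of smaller degree, the ordinal exponent is $r$. Moreover $\|F_{in}-F_{out}\|_\infty\le\lambda$, so \eqref{eq:small} holds for small $\lambda$.

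\textbf{Where the gap comes from.}
Let $r\ge3$ and $\chi=\frac12\int(F_{in}-F_{out})^2d\bar F$. In a star of order two, let $\sigma_j$ be the product of the labels in $e_j$. Each answer is a fair coin, and integration by parts in \eqref{eq:law} gives
\[
\Eb[y_1y_2\mid z]=\epsilon^2\big(\tfrac13+\chi\,(2\sigma_1\sigma_2-\sigma_0\sigma_1-\sigma_0\sigma_2)\big).
\]
For the shape $\sT_2$ the label of the reference cancels, and each product involves two labels. For $\sQ_2$, each product is a parity of four labels.

\section{Conclusion}

Any fixed block structure that can be recovered from continuous similarities can also be recovered from $O(n^{3/2}\sqrt{\ln n})$ passive comparisons, although almost all pairs then appear in no comparison. The optimal number takes one of only two orders. Triplets reach this universal bound in polynomial time, whereas quadruplets face an infinite hierarchy of exponents under the noisy 4-XOR hypothesis. It remains open to treat a growing number of clusters, and to remove condition \eqref{eq:small} from the reduction.

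\section*{Broader Impact}

This is a theoretical study, which may inform the design of crowdsourcing experiments. Its second regime relies on a pair having the same latent similarity in different questions, and this may fail when the answers come from different people.

\appendix

\section{Preliminary results}\label{app:tools}

\textbf{Notation.}
In Appendices~\ref{app:tools}--\ref{app:algo} we condition on labels $z$ whose cluster proportions are within $n^{-1/3}$ of $\pi$, which holds whp. Stars are \emph{disjoint} if they share no pair. Disjoint stars may share items. The constant $C$ may change from line to line.

We use the inequalities of Harris and Janson \citep[Section~2.2]{jlr}. Consider independent Bernoulli variables, and events $E_j$ each stating that all variables in some subset equal one. Let $\Delta=\sum\Pb(E_j\cap E_l)$, summed over the $j<l$ whose subsets intersect. Then
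\begin{equation}\label{eq:janson}
\prod_j\big(1-\Pb(E_j)\big)\le\Pb(\text{no }E_j\text{ occurs})\le\exp\Big(-\sum_j\Pb(E_j)+\Delta\Big).
\end{equation}

\begin{lemma}[\textbf{Cram\'er--von Mises distance}]\label{lem:cvm}
Continuous distribution functions satisfy $\int(F-F')^2dF\ge\frac13\|F-F'\|_\infty^3$.
\end{lemma}
\begin{proof}
Since $\int(F-F')^2d(F-F')=0$, the integral is symmetric in $F$ and $F'$. We may thus assume that $F(x_0)-F'(x_0)=\omega=\|F-F'\|_\infty$. For $x\le x_0$ we have $F(x)-F'(x)\ge F(x)-F'(x_0)$, so the integral is at least $\int_0^\omega u^2du$.
\end{proof}

The next lemma controls the dependence between stars. It adapts the usual bound for disjoint subgraph copies \citep[Chapter~2]{jlr}. Fix a shape and drop the index $\tau$. Let $\mathbb E_g$ denote the average over a uniform tuple $g$ of $v$ distinct items and $y\sim P(\cdot\mid z_g)$. For a labelling $x$ and a table $P'$ with entries in $[0,1]$, define
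\[
D(x,P')=\max_{B,\,y}\Big|\frac1M\#\{g\in\cS\cap B:\ y_g=y\}-\frac1{n^v}\sum_{g\in B}P'(y\mid x_g)\Big|,
\]
where $B$ ranges over the boxes $A_1\times\dots\times A_v\subseteq[n]^v$.

\begin{lemma}[\textbf{Concentration for stars}]\label{lem:conc}
(a) For every function $f\ge0$,
\[
\Eb\exp\Big(\sum_{g\in\cS}f(g,y_g)\Big)\le\exp\big(M\,\mathbb E_g[\exp(f)-1]\big).
\]
(b) For every $\xi\in(0,1)$ there is $C$ such that $D(z,P)\le\xi$ whp, whenever $d\to0$ and $M\ge Cn$.
\end{lemma}
\begin{proof}
(a) Put $\phi=\exp(f)-1\ge0$, and expand $\prod_{g\in\cS}(1+\phi(g,y_g))$ as a sum over sets of stars. Only sets of disjoint stars contribute. For such a set, replace the requirement of being components of $H$ by that of being contained in $H$. This increases the term and makes its factors independent. Summing over all sets of stars now gives at most $\exp(M\,\mathbb E_g\phi)$.

(b) Let $f$ take values in $\{0,1\}$ and let $\gamma=\xi/3$. Apply (a) to $\gamma f/2$, and use $\exp(u)-1\le u+u^2$ on $[0,1]$. Markov's inequality gives
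\[
\Pb\Big(\sum_{g\in\cS}f(g,y_g)>M(\mathbb E_gf+\gamma)\Big)\le\exp(-M\gamma^2/4).
\]
For large $C$, a union bound covers the at most $2^{vn+s}$ indicators in the definition of $D$, and their complements. Next, a star contained in $H$ is a component with probability at least $1-(s+1)d$. So $\Eb|\cS|=(1-o(1))M$, while disjointness gives $\Eb|\cS|^2\le M^2+M$. Hence $|\cS|\ge(1-\gamma)M$ whp. The upper bound for $1-f$ then yields the lower bound $M(\mathbb E_gf-2\gamma)$ for $f$. Finally, allowing repeated items in $g$ changes the averages by $O(1/n)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:init}}\label{app:init}

We work on the event $D(z,P)\le\xi$, for a small $\xi$ chosen below.

\textbf{Exhaustive search.}
Let $(x,P')$ minimise $D$ over labellings $x\in[k]^n$ and tables $P'$. For every box $B$ and every $y$,
\begin{equation}\label{eq:box}
\Big|\sum_{g\in B}\big(P(y\mid z_g)-P'(y\mid x_g)\big)\Big|\le2\xi n^v.
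\end{equation}
Let $\eta'=\min\{\eta/k^2,\ \min_a\pi_a/(2k)\}$. Call $a'$ a \emph{partner} of $a$ if the cell $\{i:z_i=a,\ x_i=a'\}$ has at least $\eta'n$ items. Every label has a partner. If $c_j'$ is a partner of $c_j$ for each $j$, then \eqref{eq:box}, applied to the product of these cells, gives $|P(y\mid\mathbf c)-P'(y\mid\mathbf c')|\le2\xi/\eta'^v$.

If labels $a\ne b$ had a common partner, it would follow that
\[
|P(y\mid\mathbf c^{j\to a})-P(y\mid\mathbf c^{j\to b})|\le4\xi/\eta'^v\qquad\text{for all }\mathbf c,j,y.
\]
For small $\xi$, this contradicts $J_\tau(a,b;\frac12)>0$. The $k$ sets of partners are thus disjoint and non-empty, so they define a permutation of $[k]$. The remaining cells contain at most $k^2\eta'n\le\eta n$ items.

\textbf{Analysis of the SDP.}
Fix $\psi$, and write $S=S^\psi$ and $\widetilde S_{ij}=K^\psi_{z_iz_j}$. The entry $\widetilde S_{ij}$ is the inner product of a row of $K^\psi$ and a coordinate vector. Both have squared norm at most $k$, so $\widetilde S$ is feasible for \eqref{eq:sdp}. Use boxes with sides $A,A'$ at positions $\alpha,\beta$ and $[n]$ elsewhere, and sum over $y$ with weights $\psi(y)$. This gives
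\[
\max_{A,A'\subseteq[n]}\Big|\sum_{i\in A,\,j\in A'}(S_{ij}-\widetilde S_{ij})\Big|\le(2^s\xi+o(1))n^2 .
\]
Grothendieck's inequality states that $|\sum E_{ij}\langle u_i,u'_j\rangle|\le2\max_{\zeta,\zeta'\in\{\pm1\}^n}\zeta^TE\zeta'$ for every real matrix $E$ and all vectors $u_i,u'_j$ of norm at most one. Hence $|\langle S-\widetilde S,X\rangle|\le C\xi n^2$ for every feasible $X$. Comparing the objective values of the solution $\widehat X$ and of $\widetilde S$, we get
\[
\|\widehat X-\widetilde S\|_F^2\le2\langle S-\widetilde S,\widehat X-\widetilde S\rangle+1\le C\xi n^2 .
\]

\textbf{Rounding.}
Now let $\widehat X$ and $\widetilde S$ denote the concatenations over $\Psi$. The matrix $\widetilde S$ has $k$ distinct rows, at mutual distance at least $c\sqrt n$ for a constant $c>0$. The optimal $k$-means cost of $\widehat X$ is therefore at most $C\xi n^2$. If $X'$ replaces each row of $\widehat X$ by its computed centre, then $\|X'-\widetilde S\|_F^2\le C\xi n^2$. So all but $C\xi n/c^2$ rows of $X'$ are at distance less than $c\sqrt n/2$ from the corresponding row of $\widetilde S$. Call these items good. Good items from different clusters have different centres. For small $\xi$, every cluster has a good item. As there are only $k$ centres, good items from the same cluster share their centre. Choosing $\xi$ small enough completes the proof. \qed

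\section{Proof of Proposition~\ref{prop:refine}}\label{app:refine}

We first show that each item prefers its true label by a logarithmic margin when the other labels are correct. We then show that a small set of errors cannot sustain itself. Write $\cS=\bigcup_{\tau\in\mathcal R}\cS_\tau$, and let $\ell_i$ be the score $\widehat\ell_i$ computed with the true $P_\tau$. All values of $P_\tau$ are at least $p_0=(1-\epsilon)^2/4>0$. Choose $\gamma>0$ such that every supremum in \eqref{eq:cond} exceeds $1+3\gamma$.

\textbf{Few stars fail to be components.}
Call a kept star \emph{spoiled} if it is contained in $H$ but is not a component. The expected number of subtrees of $H$ with six vertices is $O(Nd^5)=o(1)$, so whp all components have at most five vertices. A spoiled star through item $i$ comes with a further observed comparison that contains one of its pairs. The expected number of such configurations is $O(d\ln n)$. Three disjoint ones occur with probability $O((d\ln n)^3)=o(1/n)$. Thus whp the spoiled stars through any item lie in at most two components. We obtain a constant $L$ such that the event $\mathcal E$, that each item is in at most $L$ spoiled stars, holds whp.

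\textbf{The margin.}
Fix an item $i$, let $a=z_i$ and $b\ne a$, and choose $t$ with $\sum_\tau\mu_\tau J_\tau(a,b;t)\ge1+3\gamma$. For a star $g\ni i$ put
\[
\kappa_g=1-\sum_yP_\tau(y\mid z_g)^{1-t}P_\tau(y\mid z_g^{i\to b})^t\in[0,1-p_0],
\]
which does not depend on the listing. Condition on $H$, the listings and the set of kept stars, and suppose that $\mathcal E$ holds. The answers of the stars in $\cS$ are then independent. By the Chernoff bound with parameter $t$, the conditional probability that $\ell_i(a;z)-\ell_i(b;z)\le\gamma\ln n$ is at most
\[
n^\gamma\prod_{g\in\cS,\ g\ni i}(1-\kappa_g)\ \le\ n^\gamma p_0^{-L}\prod_{g\subseteq H\text{ kept},\ g\ni i}(1-\kappa_g).
\]
Mark each star $g\ni i$ independently with probability $\kappa_g$. Let $E_g$ be the event that $g$ is observed, kept and marked. The expectation of the last product is the probability that no $E_g$ occurs. By \eqref{eq:J},
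\[
\sum_g\Pb(E_g)=\Big(\sum_\tau\mu_\tau J_\tau(a,b;t)+o(1)\Big)\ln n .
\]
If two distinct stars of order at most two share a comparison, their union consists of one of them and one adjacent comparison. Hence $\Delta=O(d\ln n)=o(1)$. By \eqref{eq:janson}, the probability that $\mathcal E$ holds and the margin fails is $O(n^{-1-\gamma})$. A union bound shows that, whp,
\begin{equation}\label{eq:margin}
\ell_i(z_i;z)-\ell_i(b;z)>\gamma\ln n\qquad\text{for all }i\text{ and all }b\ne z_i .
\end{equation}

\textbf{Estimated probabilities.}
Lemma~\ref{lem:conc}(a), with $f=\mathbb I_{\{i\in g\}}$, shows that whp each item lies in at most $C\ln n$ stars of $\cS$. By Lemma~\ref{lem:conc}(b), whp the number of stars in $\cS_\tau$ with true labels $\mathbf c$ and answer $y$ is $M_\tau\big(P_\tau(y\mid\mathbf c)\prod_j\pi_{c_j}+o(1)\big)$.

Take any $x^0$ with at most $\eta n$ errors, and rename its labels to match $z$. Using $x^0$ in place of $z$ changes each count by at most $C\eta n\ln n$. So $|\ln\widehat P_\tau-\ln P_\tau|\le C\eta$ for small $\eta$. For $\eta$ small enough, \eqref{eq:margin} therefore holds for $\widehat\ell_i$ with margin $\frac\gamma2\ln n$, and $\ln\widehat P_\tau\in[-B,0]$ with $B=\ln(2/p_0)$.

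Wrong labels within one star change a difference of two scores by at most $2B$. Put $c=\gamma/(4B)$. It follows that an update can mislabel $i$ only if at least $c\ln n$ stars through $i$ contain another item that is currently mislabelled.

\textbf{Small sets span few stars.}
Let $|U|=u\le2\eta n$. Since $v\le6$, a uniform tuple has at least two items in $U$ with probability at most $15(u/n)^2$. Apply Lemma~\ref{lem:conc}(a) to $\ln(n/u)$ times the indicator of this event. The probability that $\cS_\tau$ contains more than $\frac c{60}u\ln n$ such stars is at most
\[
\exp\Big(\frac{15M_\tau u}n-\frac c{60}\,u\ln n\,\ln\frac nu\Big)\le n^{-3u}
\]
if $\eta$ is small enough. There are at most $n^u$ sets of size $u$, and at most three shapes. So whp, for every non-empty $U$ with $|U|\le2\eta n$, at most $\frac c{20}|U|\ln n$ stars of $\cS$ have two or more items in $U$.

\textbf{The errors are halved in each round.}
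Let $W$ and $W'$ be the sets of errors before and after a round, with $|W|\le\eta n$. If $W$ is empty, so is $W'$. Otherwise, suppose that $|W'|>|W|/2$. Choose $W''\subseteq W'$ of size $\lfloor|W|/2\rfloor+1$, and put $U=W\cup W''$. Then $|U|\le\min\{3|W''|,\,2\eta n\}$. Each item of $W''$ lies in at least $c\ln n$ stars with two or more items in $U$. As a star has at most six items, there are at least $\frac c{18}|U|\ln n$ such stars, a contradiction. Hence $|W'|\le|W|/2$, and no error remains after $\lceil\log_2n\rceil+1$ rounds. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Let $s=1$ if $I_1>0$, and $s=2$ otherwise. By monotonicity we may take $m=(1\pm\theta)m^*$, so that $d=O(\sqrt{\ln n/n})$. With $q_\tau=1$, the shapes of order $s$ have $M_\tau=(\mu_\tau+o(1))n\ln n$, where the $\mu_\tau$ are equal and sum to $(1\pm\theta)^s/I_s$. Consequently,
\begin{equation}\label{eq:scale}
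\sup_{0<t<1}\ \sum_{\tau\text{ of order }s}\mu_\tau J_\tau(a,b;t)=(1\pm\theta)^s\,\frac{I_s(a,b)}{I_s}.
\end{equation}

\subsection{Recovery above the threshold}\label{app:above}

If $s=1$, then \eqref{eq:scale} gives \eqref{eq:cond}. If $s=2$, it gives \eqref{eq:cond} for the labels with $I_1(a,b)=0$. To handle the other labels, add the shape $\tau$ of order one to $\mathcal R$. Choose its rate $q_\tau$ so that $\mu_\tau$ is a constant with $\mu_\tau I_1(a,b)>1$ whenever $I_1(a,b)>0$. This is possible because $m\gg n\ln n$.

If $\epsilon=1$, first flip each answer independently with a small constant probability. The strict inequalities \eqref{eq:cond} persist, because $J_\tau(a,b;t)$ is continuous in $\epsilon$ for each $t$.

Proposition~\ref{prop:refine} now applies. Proposition~\ref{prop:init}(a) provides the initial labelling. We use it with the shape of order one if $s=1$, and with $\sT_2$ or $\sQ_2$ if $s=2$, which is allowed by \eqref{eq:pos}.

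\subsection{Impossibility below the threshold}

Choose $a\ne b$ attaining the minimum in the definition of $I_s$, and let $\rho=(1-\theta)^s<1$. We find many items whose label can be changed from $a$ to $b$ without decreasing the likelihood.

\textbf{A misleading profile.}
The \emph{type} $u$ of a listed star of order $s$ through an item consists of its shape $\tau$, the position $j$ of the item, the other labels $(c_l)_{l\ne j}$, and the answer $y$. Put
\[
\lambda_u^a=\mu_\tau P_\tau(y\mid\mathbf c^{j\to a})\prod_{l\ne j}\pi_{c_l},
\]
and define $\lambda^b_u$ likewise. Both have the same sum $\lambda$ over all types. For $t\in[0,1]$, let $\phi(t)=\sum(\lambda^a_u)^{1-t}(\lambda^b_u)^t$, summed over the types with $\lambda_u^a\lambda_u^b>0$. By \eqref{eq:scale}, $\lambda-\min\phi=\rho$.

After exchanging $a$ and $b$ if necessary, $\phi$ has a minimiser $t<1$. Then $\phi'(t)\ge0$ and $t\phi'(t)=0$. Let $\nu_u$ be the summands of $\phi(t)$, with $\nu_u=0$ for the other types. We have
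\begin{equation}\label{eq:tilt}
\sum_u\Big(\nu_u\ln\frac{\nu_u}{\lambda^a_u}-\nu_u+\lambda_u^a\Big)=t\phi'(t)-\phi(t)+\lambda=\rho,
\qquad
\sum_{u:\,\nu_u>0}\nu_u\ln\frac{\lambda_u^b}{\lambda_u^a}=\phi'(t)\ge0 .
\end{equation}
Round $\nu_u\ln n$ to an integer $n_u$, upwards if $\lambda^b_u>\lambda_u^a$ and downwards otherwise. Then
\begin{equation}\label{eq:lr}
\prod_{u:\,n_u>0}(\lambda_u^b/\lambda_u^a)^{n_u}\ge1 .
\end{equation}

Fix $0<\gamma<1-\rho$, and a set $U$ of $\lfloor n^{1-\gamma}\rfloor$ items with label $a$. For $i\in U$, consider the components of $H$ that involve $i$ and have at least $s$ edges. Let $A_i$ be the event that all of them are stars of order $s$, that none involves another item of $U$, and that exactly $n_u$ of them have type $u$, for every $u$.

\textbf{Probability of the profile.}
The \emph{weight} of a listed star with a prescribed answer is the probability that it is contained in $H$ with this listing and answer. Let $\Lambda_u$ be the total weight of those of type $u$ through $i$ that avoid $U\setminus\{i\}$. It is the same for all $i\in U$, and $\Lambda_u=(1+o(1))\lambda_u^a\ln n$. By Stirling's formula and \eqref{eq:tilt},
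\[
\Pi:=\prod_u\exp(-\Lambda_u)\frac{\Lambda_u^{n_u}}{n_u!}=n^{-\rho+o(1)} .
\]
We claim that, uniformly over the sets $V\subseteq U$ of one or two items,
\begin{equation}\label{eq:poisson}
\Pb\Big(\bigcap_{i\in V}A_i\Big)=(1+o(1))\,\Pi^{|V|}.
\end{equation}
Partition the event according to the family $\mathcal X$ of listed stars with answers that realises the prescribed counts. These stars are disjoint, so they are all present with probability equal to the product of their weights.

To sum this product over $\mathcal X$, draw $n_u$ stars of each type $u$ for each $i\in V$, independently and proportionally to their weights. Their $O(\ln n)$ items outside $U$ are drawn from sets of linear size, so they are all distinct with probability $1-O((\ln n)^2/n)$. In that case the stars are disjoint. The sum of the products is thus $(1+o(1))\big(\prod_u\Lambda_u^{n_u}/n_u!\big)^{|V|}$.

Given that $\mathcal X$ is present, it realises the event exactly when two independent conditions hold.

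The first is that no further observed comparison contains a pair of $\mathcal X$. This has probability $1-O(d\ln n)$.

The second is that, among the comparisons containing no pair of $\mathcal X$, no connected set of $s$ comparisons involving an item of $V$ is observed. The expected number of such observed sets is $|V|\sum_u\Lambda_u+o(1)$. Indeed, sets that are not stars cover fewer items, and contribute $O(\ln n/n)$. Stars with a second item of $U$ contribute $O(n^{-\gamma}\ln n)$. Excluding the sets that use a pair of $\mathcal X$ removes $O(d^s\ln n)$. As in Appendix~\ref{app:refine}, $\Delta=O(d\ln n)$. Since $p^s\ln n\to0$, both sides of \eqref{eq:janson} equal $(1+o(1))\exp(-|V|\sum_u\Lambda_u)$. This proves \eqref{eq:poisson}.

Let $Y$ be the number of events $A_i$ that occur. Then $\Eb Y=n^{1-\gamma-\rho+o(1)}\to\infty$, and $\Eb Y^2\le\Eb Y+(1+o(1))(\Eb Y)^2$. Hence $Y\to\infty$ in probability.

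\textbf{Failure of every estimator.}
Suppose that $A_i$ holds, and change the label of $i$ to $b$. The likelihood is a product over the components of $H$. By \eqref{eq:lr}, the contribution of those with at least $s$ edges does not decrease.

If $s=2$, the item may also belong to components with a single edge. Their laws do not change, because $I_1(a,b)=0$. This includes a quadruplet whose two pairs share an item: its law is $P_{\sQ_1}$ with one label repeated, and we can change the two coordinates in turn.

We now remove the conditioning on $z$. We have found $Y$ other labellings, each with posterior probability at least $\pi_b/\pi_a$ times that of $z$. So the posterior probability of the true labelling is at most $\pi_a/(\pi_bY)$, which tends to zero in probability. An estimated partition corresponds to at most $k!$ labellings. For any $\xi>0$, the probability that $z$ is one of them and has posterior probability at most $\xi$ is at most $k!\,\xi$. The success probability is therefore at most $k!\,\xi+o(1)$, for every $\xi>0$. \qed

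\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

Subsample the data to $(1+\theta)m^*$ comparisons in expectation, and set up the refinement as in Appendix~\ref{app:above}. It runs in polynomial time, and Proposition~\ref{prop:refine} supplies a constant $\eta$. It remains to apply Proposition~\ref{prop:init}(b) to a second subsample. If this subsample has expected size $Cn^{2-1/s}$, then $d\to0$, and for shapes of order $s$ the ratio $M_\tau/n$ can be made arbitrarily large by increasing $C$. So we only need to find similarities with distinct rows.

\textbf{Triplet setting.}
For $\sT_2$, the positions $(3,4)$ and $\psi=y_1y_2$, formula \eqref{eq:law} gives
\[
K_{ab}=\epsilon^2\sum_c\pi_c\int(2F_{ca}-1)(2F_{cb}-1)\,d\bar F_c ,
\qquad
K_{aa}+K_{bb}-2K_{ab}=4\epsilon^2\sum_c\pi_c\int(F_{ca}-F_{cb})^2d\bar F_c .
\]
Since $d\bar F_c\ge\pi_a\,dF_{ca}$, Lemma~\ref{lem:cvm} and \eqref{eq:id} show that the last quantity is positive. Hence rows $a$ and $b$ differ.

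In the planted partition model with $\delta=0$, we have $m^*\gg n^{3/2}$, so the second term of the maximum is irrelevant. If $\delta\ne0$, use $\sT_1$, the positions $(1,2)$ and $\psi=y_1$, which is essentially the additive similarity of \citet{perrot}. Then $K_{aa}=\epsilon\delta(1-\pi_a)$ and $K_{ba}=-\epsilon\delta\pi_b$ differ, and $Cn\ll m^*$ comparisons suffice for the first step.

\textbf{Quadruplet setting.}
We first check that $r$ is finite. The distribution $F_{ac}$ gives no mass to intervals on which $\bar F$ is constant. So $F_{ac}(x)=\Pb(\bar F(w)\le\bar F(x))$ for $w\sim F_{ac}$, and the law of $\bar F(w)$ determines $F_{ac}$. This law lives on $[0,1]$, so it is determined by its moments. By \eqref{eq:id}, $r<\infty$.

Use $\sQ_r$, the positions $(1,2)$ and the functions $\psi_j=y_1\cdots y_j$ for $j\le r$. Then
\[
K^{\psi_j}_{ac}=\epsilon^j\int(2\bar F-1)^j\,dF_{ac},
\]
and the concatenated rows are distinct by the definition of $r$.

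If the $\bar F_a$ are distinct, we may instead use $\sQ_2$, the positions $(3,5)$ and $\psi=y_1y_2$. Then $K_{aa}+K_{bb}-2K_{ab}=4\epsilon^2\int(\bar F_a-\bar F_b)^2d\bar F$, which is positive by Lemma~\ref{lem:cvm}. \qed

\textbf{Uniformity in Remark~\ref{rem:uniform}.}
Add noise so that $\epsilon\le\frac12$, and use only the shape $\sT_2$ in both steps. The proofs of Propositions~\ref{prop:init}(b) and~\ref{prop:refine} depend on the distributions only through lower bounds on the row separation of $K$ and on $J_{\sT_2}(a,b;\frac12)$. The computation above gives $K_{aa}+K_{bb}-2K_{ab}\ge\frac43\epsilon^2\pi_{\min}^2\omega^3$. By \eqref{eq:cvm}, some change of one label from $a$ to $b$ moves $P_{\sT_2}$ by at least $\epsilon^2\omega^3/3$ in total variation. Since $1-\sum\sqrt{PP'}\ge\frac12\|P-P'\|_{TV}^2$, we get $J_{\sT_2}(a,b;\frac12)\ge\pi_{\min}^3\epsilon^4\omega^6/18$. Both bounds are uniform, so $Cn^{3/2}\sqrt{\ln n}$ triplets suffice with $C=C(k,\pi,\epsilon,\omega)$.

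\section{Proofs of Theorem~\ref{thm:hard} and Proposition~\ref{prop:lowdeg}}\label{app:hard}

In this appendix the labels are random and uniform, the model is a planted partition, and $H$ is the Erd\H{o}s--R\'enyi graph $G(N,p)$.

\subsection{Small components reveal nothing about a single pair}

Let $G=(F_{in}-F_{out})/k$. For $e=\{i,j\}$, let $\sigma_e=k\,\mathbb I_{\{z_i=z_j\}}-1$, so that $w_e$ has distribution $\bar F+\sigma_eG$. For a component $T$ of $H$ and a subset $A$ of its vertices, define
\[
\Phi_y(w)=\prod_{\{e,f\}\in T}\frac{1+\epsilon y_{ef}\sign(w_e-w_f)}2,
\qquad
R_A(y)=\int\Phi_y(w)\prod_{e\in A}dG(w_e)\prod_{e\notin A}d\bar F(w_e).
\]
These functions depend on $T$ only as an abstract graph. With $\sigma_A=\prod_{e\in A}\sigma_e$, the answers in $T$ have the law
\begin{equation}\label{eq:fourier}
\Pb(y\mid z)=\sum_A\sigma_AR_A(y).
\end{equation}

\begin{lemma}[\textbf{Expansion of the law of a component}]\label{lem:fourier}
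Let $A\ne\emptyset$.
\begin{itemize}
\item[(a)] $|R_A|\le R_\emptyset$ and $\sum_yR_A(y)=0$.
\item[(b)] If $T$ has at most $r$ vertices and $|A|=1$, then $R_A=0$.
\item[(c)] If $T$ is a tree with at most $r$ vertices, then $R_\emptyset\ge2^{-r}/r!$ and $|R_A|\le r\epsilon\|G\|_\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $|dG|\le d\bar F$, $\sum_y\Phi_y=1$ and $\int dG=0$.

For (b), let $A=\{e\}$, fix $w_e$, and draw the other similarities from $\bar F$. The number of them below $w_e$ is binomial, with at most $r-1$ trials and parameter $\bar F(w_e)$. Given this number, all compatible orderings are equally likely. As $\Phi_y$ only depends on the ordering, its mean is a polynomial of degree less than $r$ in $\bar F(w_e)$. By the definition of $r$, its integral against $dG$ vanishes.

For (c), every orientation $y$ of a tree agrees with some ordering of its vertices. Under $\bar F$, this ordering has probability at least $1/r!$, and on it $\Phi_y\ge2^{-r}$. Next, fix $e\in A$. As a function of $w_e$, $\Phi_y$ is a step function whose jumps have total size at most $r\epsilon$. Integration by parts gives $|\int\Phi_y\,dG(w_e)|\le r\epsilon\|G\|_\infty$. Each remaining measure has total variation at most one.
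\end{proof}

\subsection{Reduction from noisy 4-XOR}

Here $k=2$, the labels are signs, and $\sigma_{\{i,j\}}=z_iz_j$. Section~\ref{sec:examples} shows that models satisfying \eqref{eq:small} exist. By monotonicity we take $m=n^{2-1/r}/30$, so that $3d\le\frac12n^{-1/r}$ for large $n$. We turn 4-XOR samples with secret $x$ into a clustering instance. Large components are so few that we can fix the signs $\sigma_e$ of their pairs ourselves. Small components are simulated from parities.

\textbf{The abstract graph.}
Draw $H_0\sim G(N,p)$. Assigning distinct pairs to its vertices uniformly at random produces a correctly distributed $H$. Ignore isolated vertices. Call a component \emph{small} if it has at most $r$ vertices, and \emph{large} otherwise. Let $Y_j$ count the subtrees of $H_0$ with $j$ edges. Cayley's formula and the bound $(j+1)^{j-1}\le3^jj!$ give
\begin{equation}\label{eq:trees}
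(j+1)\,\Eb Y_j\le N(3d)^j .
\end{equation}
This tends to zero for $j=2r+1$, and the expected number of cycles is $O(d^3)$. So whp all components are trees with at most $2r+1$ vertices.

Given one subtree with $r$ edges, the expected number of others that share an edge with it is $O(1)$, because each new vertex requires a new edge and $d\le1$. Thus $\operatorname{Var}Y_r=O(\Eb Y_r)=O(n)$. By \eqref{eq:trees}, $(r+1)\Eb Y_r\le n/16$. Hence whp the large components have at most $(r+1)Y_r\le n/8$ vertices in total. Also, whp $H_0$ has at most $2m$ edges. The reduction gives up if one of these events fails.

\textbf{Large components.}
Assign uniformly random distinct pairs to the vertices of the large components. These pairs form a uniformly random graph on $[n]$ with at most $n/8$ edges. Call its connected components, including single items, \emph{blocks}. This graph is subcritical, so whp the largest block has size $\Lambda\le C\ln n$ \citep[Theorem~5.4]{jlr}. We give up otherwise.

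Let $b(i)$ be the smallest item in the block of $i$. Draw independent uniform signs $\zeta_1,\dots,\zeta_n$, and define the labels by
\[
z_i=\zeta_i\,x_{b(i)} .
\]
The vector $z$ is uniform, and independent of $H_0$ and of the assignment so far. The reduction does not know $z$. However, each assigned pair $\{i,j\}$ lies within a block, so $z_iz_j=\zeta_i\zeta_j$ is known. We can therefore draw the answers in the large components from \eqref{eq:fourier}.

\textbf{Parities of the labels.}
Take a sample for $x$, with indices $j_1,\dots,j_4$, and draw $u_1,\dots,u_4$ uniformly from $[\Lambda]$. Accept if each $j_l$ is the smallest item of a block with at least $u_l$ items. In that case let $i_l$ be the $u_l$-th item of this block, and multiply the sign by $\zeta_{i_1}\cdots\zeta_{i_4}$. Each item corresponds to exactly one couple $(j,u)$. So we accept with probability $\Lambda^{-4}$, and the accepted outputs are independent 4-XOR samples with secret $z$.

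Longer parities are obtained by multiplication, a standard device \citep[see][]{bresler}. Sort a stream of these samples into $n$ queues by their last index, and multiply two samples whenever a queue holds two. The common label cancels. We obtain independent samples with six independent uniform indices and a parity of bias $1/4$, where the bias is the mean of the multiplicative noise. At most $n$ samples are left unused.

Multiplying such samples and fresh 4-XOR samples, we obtain, for each $2\le j\le r$, independent samples with $2j$ uniform indices and a parity of bias $\rho_j=2^{-\lceil j/2\rceil}$.

\textbf{Small components.}
Treat the small trees one at a time. For a tree $T$, let $n_T\le2^r$ be the number of vertex subsets of size at least two, and choose one such subset $A$ uniformly. Take a parity sample with $2|A|$ indices and sign $\beta$, and give two of its indices to each vertex of $A$. Give two independent uniform items to each other vertex.

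If some vertex receives the same item twice, or some pair is repeated or already assigned, try again with a new sample and the same $A$. An attempt succeeds with probability $1-o(1)$, since at most $4m=o(N)$ pairs are ever assigned. The resulting assignment is uniform among the unused pairs, whatever $A$ and $z$ are. Given this assignment, $A$, $z$ and all earlier steps, the mean of $\beta$ is $\rho_{|A|}\sigma_A$.

Now draw the answers in $T$ from
\[
y\mapsto R_\emptyset(y)+\beta\,\frac{n_T}{\rho_{|A|}}\,R_A(y).
\]
This is a probability distribution. Its total mass is one by Lemma~\ref{lem:fourier}(a). By Lemma~\ref{lem:fourier}(c) and \eqref{eq:small}, the second term is at most $4^rr\epsilon\|G\|_\infty\le2^{-r}/r!\le R_\emptyset(y)$ in absolute value. Averaging over $\beta$ and $A$ gives $R_\emptyset+\sum_{|A|\ge2}\sigma_AR_A$. By Lemma~\ref{lem:fourier}(b), this is exactly \eqref{eq:fourier}.

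Different trees use independent samples. So, apart from the events on which we give up, $(z,H,y)$ has precisely the law of the planted model.

\textbf{The distinguisher.}
Suppose that a polynomial time algorithm outputs $\widehat z\in\{\pm1\}^n$ with $\Pb(|\langle\widehat z,z\rangle|\ge\gamma n)\ge\gamma$, for some $\gamma>0$ and infinitely many $n$. Run it on the simulated instance. Then take $n$ fresh 4-XOR samples for $z$, and average the products of their signs with $\widehat z_{i_1}\widehat z_{i_2}\widehat z_{i_3}\widehat z_{i_4}$.

Each product has conditional mean $\frac12(\langle\widehat z,z\rangle/n)^4$. If the input signs are instead independent and uniform, all steps remain well defined and the mean is zero. Comparing the average with $\gamma^4/4$ distinguishes the two cases with advantage $\gamma-o(1)$, for infinitely many $n$.

The expected number of input samples used is $O((m+n)(\ln n)^4)$, so $n^{2-1/(2r)}$ samples suffice whp. Apart from the sampling rates, the reduction needs only the finitely many numbers $R_A(y)$ for trees with at most $2r+1$ vertices. Hard-wiring all of these to $O(\ln n)$ bits changes the output law by $o(1)$ in total variation. This contradicts the hypothesis. Hence $\langle\widehat z,z\rangle/n\to0$ in probability, which proves Theorem~\ref{thm:hard}. \qed

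\subsection{Low-degree tests}

We return to general $k$ and $\epsilon$. The event $\mathcal G$ holds whp by \eqref{eq:trees}. The graph $H$ has the same law in both models. Given $H$, under $\Eb_0$ the components are independent and their answers have the laws $R_\emptyset$. By \eqref{eq:fourier}, the likelihood ratio is $\sum_{\mathcal T}L_{\mathcal T}$, summed over the sets $\mathcal T$ of components with at least one edge, where
\[
L_{\mathcal T}=\sum_{(A_T\ne\emptyset)_{T\in\mathcal T}}\Eb\Big[\prod_{T\in\mathcal T}\sigma_{A_T}\Big]\prod_{T\in\mathcal T}\frac{R_{A_T}(y_T)}{R_\emptyset(y_T)} .
\]
By Lemma~\ref{lem:fourier}(a), each ratio is bounded by one and has mean zero under $\Eb_0$. So the $L_{\mathcal T}$ are mutually orthogonal, and $L_{\mathcal T}$ is orthogonal to $f$ when $|\mathcal T|>cn^{1/r}$. By the Cauchy--Schwarz inequality, it suffices to show that
\[
W_t:=\Eb_0\Big[\mathbb I_{\mathcal G}\sum_{|\mathcal T|=t}L_{\mathcal T}^2\Big]\le2^{-t}\qquad\text{for }0\le t\le cn^{1/r}.
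\]
This is clear for $t=0$. Let $\mathcal T$ have $t_1$ small and $t_2$ large components, with $t_1+t_2=t\ge1$. On $\mathcal G$, the sum defining $L_{\mathcal T}$ has at most $C^t$ terms, each bounded by $C^t$, where $C$ depends only on $k$ and $r$.

By Lemma~\ref{lem:fourier}(b), a non-zero term involves $a$ pairs with $2t_1+t_2\le a\le(2r+1)t$. Since $\pi$ is uniform, $\Eb[\sigma_{\{i,j\}}\mid z_j]=0$. So no item can lie in exactly one of these pairs, and they cover at most $a$ items. Given the abstract graph, they are uniformly random distinct pairs, and this has probability at most
\[
\binom na\Big(\frac an\Big)^{2a}\le\Big(\frac{3a}n\Big)^a\le\Big(\frac{Ct}n\Big)^{2t_1+t_2}.
\]
A small component contains an edge, and a large one contains a tree with $r$ edges. By \eqref{eq:trees}, the expected number of such sets $\mathcal T$ is at most $m^{t_1}(N(3d)^r)^{t_2}/(t_1!\,t_2!)$. Summing over $t_1+t_2=t$ gives
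\[
W_t\le\frac{C^t}{t!}\Big(\frac{mt^2}{n^2}+\frac{Nd^rt}n\Big)^t\le\big(C'(dt+nd^r)\big)^t .
\]
Since $d\le5cn^{-1/r}$, we have $dt+nd^r\le5c^2+(5c)^r$. For small $c$ this gives $W_t\le2^{-t}$, which proves Proposition~\ref{prop:lowdeg}. \qed

\end{document}
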